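\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\datatr}{\mathcal{D}_{tr}}
\newcommand{\datacal}{\mathcal{D}_{cal}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}

\title{\bf Conformal Off-Policy Evaluation in Markov Decision Processes\\ without Overlap or Exchangeability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal Off-Policy Evaluation uses logged data to build a set that contains the return of a \emph{target} policy with probability $1-\alpha$. The guarantee of Foffano, Russo and Proutiere requires i.i.d.\ trajectories and a \emph{behavior} policy that overlaps the target, and it degrades with the error of an estimated likelihood ratio. We remove these three limitations for Markov Decision Processes whose transition law is linear, or nearly linear, in known features. This class contains every finite MDP as well as continuous ones. Our sets have coverage at least $1-\alpha$ from every initial state, even when the data come from an unknown controller that adapts as it runs and never plays the target's actions. When the data persistently excite the features used by the target, the excess coverage is smaller than any power of the number $n$ of episodes in exactly linear models. Moreover, with probability $1-\delta$, the coverage given the data is within $O(\sqrt{HL\ln(1/\delta)/n})$ of $1-\alpha$, where $H$ is the horizon and $L$ the largest leverage. We show that this rate is optimal up to a universal constant.
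\end{abstract}

\section{Introduction}

This paper studies off-policy evaluation (OPE) in Markov Decision Processes (MDPs) with horizon $H$. A learner holds $n$ logged episodes and wants a set $\hat C_n(x)$ that contains, with probability $1-\alpha$, the cumulative reward $Y$ that a target policy $\pi$ would collect from state $x$. Running $\pi$ is not an option.

Foffano, Russo and Proutiere \cite{foffano} treat this problem in finite MDPs by weighted Conformal Prediction (CP). They assume that the episodes are i.i.d., and that the trajectory law of $\pi$ is absolutely continuous with respect to that of the behavior policy $\pi^b$ (\emph{overlap}). Given an estimate $\hat w$ of the likelihood ratio $w$ of the pair (initial state, return), their Propositions 2 and 4 state that
\begin{equation}\label{eq:source}
1-\alpha-\Delta_w\;\le\;\PP[Y\in\hat C_n(X)]\;\le\;1-\alpha+\Delta_w+cn^{1/r-1}.
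\end{equation}
Here $X$ is a random initial state and $\Delta_w=\frac12\E^{\pi^b}|\hat w-w|$. The constant $c$ depends on a moment of order $r\ge2$ of $\hat w$, and the upper bound requires scores without ties. Their bound on $\Delta_w$ decays no faster than the inverse square root of the sample size, with a factor that is in general exponential in $H$.

Both assumptions often fail in control. A deterministic feedback law with continuous actions is typically singular with respect to the behavior policy, and a controller that learns while it operates does not produce i.i.d.\ episodes. System identification has long worked under a different requirement, \emph{persistent excitation}. We show that this requirement also suffices for conformal OPE.

Our contributions concern MDPs that are linear in known features, which is no restriction in the finite setting of \cite{foffano}. (i) We construct sets with coverage at least $1-\alpha$ for each initial state and each logging mechanism. No likelihood ratio or propensity is used, and there is no term $\Delta_w$. (ii) Suppose that the log persistently excites the features visited by $\pi$, with leverage at most $L$. Then for fixed $\alpha$ and any $\delta\le1/n$, the excess coverage is at most $\delta$ once $n\gtrsim HL\ln^3(1/\delta)$. In the setting of \cite{foffano}, this replaces \eqref{eq:source}, for large $n$, by
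\begin{equation}\label{eq:new}
1-\alpha\;\le\;\PP[Y\in\hat C_n(x)]\;\le\;1-\alpha+2\exp(-n^{1/4})
\end{equation}
at every initial state $x$ of positive probability. (iii) The coverage given the data is accurate to order $\sqrt{HL\ln(1/\delta)/n}$, and we prove a matching lower bound that holds already for i.i.d.\ episodes from a known policy. So, in this regime, an unknown adaptive logger costs only a constant factor in the worst case.

Without overlap, the target's transition law is in general a \emph{signed} combination of logged ones, so there is no sample of target returns to rank. We use unbiasedness in place of exchangeability. We first show how to calibrate from nearly unbiased, possibly non-monotone estimates of the coverage. We then construct such estimates, with a variance that grows additively along the horizon.

\section{Related work}

\subsection{Off-Policy Evaluation (OPE)}

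Linear MDPs \cite{jin} are a standard model for large state spaces. Duan and Wang \cite{duan} give near-minimax bounds for fitted Q-evaluation with linear features, as well as a confidence bound for adaptively collected data. Notions of coverage in linear OPE are studied in \cite{amortila}, adaptive logs in finite MDPs in \cite{madhow}, and return distributions in \cite{wu}. These works bound estimation errors. A prediction set derived from such a bound is inflated by the width of the bound, which is of order at least $n^{-1/2}$. Our excess coverage is far below this scale.

Our weights are a variant of the $W$-decorrelation of Deshpande et al.\ \cite{deshpande}. Their recursion has a fixed regularization parameter. We let the step size grow as the residual shrinks, which makes the bias exponentially small at only a constant cost in variance. We also borrow the augmentation of the state by the accumulated reward (see, e.g., \cite{bauerle}), and the analysis through a fictitious estimator from \cite{xie}.

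\subsection{Conformal Prediction (CP)}

Weighted CP \cite{tibshirani} was applied to contextual bandits in \cite{taufiq} and to MDPs in \cite{foffano}, with extensions in \cite{kuipers,mandyam}. Zhang, Shi and Luo \cite{zhang} obtain finite-sample coverage without $\Delta_w$ for i.i.d.\ episodes from a known behavior policy with overlap. The number of episodes that their subsampling retains decays exponentially in $H$. Gan et al.\ \cite{gan} mitigate the horizon with truncated rollouts, and prove an asymptotic bound that contains weight and model errors. For adaptively collected data, Prinster et al.\ \cite{prinster} use weights computed from the collection mechanism, and Qiao et al.\ \cite{qiao} analyze online counterfactual CP with propensities bounded below. Sharp training-conditional bounds for weighted CP appear in \cite{pournaderi}. All these methods rely on likelihood ratios.

Our calibration rule selects from nested sets, as in \cite{gupta}. It estimates a reciprocal by a geometric series whose powers are replaced by products of separate estimates. This is a known Monte-Carlo device, see \cite{moka}.

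\section{Preliminaries}

\subsection{Off-policy evaluation in Markov Decision Processes}

The state and action spaces $\mathcal X$ and $\mathcal A$ are standard Borel, and all functions are measurable. An unknown kernel $P(\cdot|x,a)$ gives the joint law of the reward and the next state. As in \cite{foffano}, the kernel and the known target policy $\pi$ are stationary. For bounded $g:\R\times\mathcal X\to\R$, write $Pg(x,a)=\int g\,dP(\cdot|x,a)$. The test return $Y$ is the sum of $H$ rewards under $\pi$ from a fixed state $x$, drawn independently of the data and of the algorithm's randomness. Rewards may be unbounded.

The calibration data $\datacal$ is a \emph{log} $(x_i,a_i,r_i,x_i')_{i\le nH}$. By this we mean only that, given the first $i-1$ transitions and $(x_i,a_i)$, the pair $(r_i,x_i')$ has law $P(\cdot|x_i,a_i)$. The pairs $(x_i,a_i)$ may depend on the past in any unknown way. We cut the log into $n$ consecutive \emph{episodes} of $H$ transitions. These may be separate trajectories or pieces of a single one. Anything chosen using earlier training data $\datatr$ is treated as fixed, by conditioning on $\datatr$. The symbol $\|\cdot\|$ denotes the Euclidean or the operator norm.

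\subsection{Scores and nested sets}

Given a score $s(x,y)$ and thresholds $t_1<\dots<t_{K-1}$, define
\[
C_0=\emptyset,\qquad C_k=\{y:s(x,y)\le t_k\}\quad(0<k<K),\qquad C_K=\R .
\]
We allow any $K\le2^n$, so the grid can be exponentially fine. Its resolution is $\omega=\max_k\PP[Y\in C_k\setminus C_{k-1}]$. A function on $\{0,\dots,K\}$ is always extended to $[0,K]$ by linear interpolation. To \emph{round} $\theta\in[0,K]$ means to draw $\hat k\in\{\lfloor\theta\rfloor,\lceil\theta\rceil\}$ with mean $\theta$. This plays the role of random tie-breaking in standard CP.

\section{Conformalized Off-Policy Evaluation}

We first state the assumptions and the main guarantee. We then give the calibration rule and discuss the score. The estimates used by the rule are built in Section~\ref{sec:est}.

\subsection{Persistent excitation in place of overlap}

\begin{assumption}\label{as:lin}
The learner knows a set $\Z\subseteq\mathcal X\times\mathcal A$, a number $L\ge1$, and a map $\phi:\mathcal X\times\mathcal A\to\R^d$ that vanishes outside $\Z$ and satisfies $\|\phi\|^2\le L$. For some $\zeta\ge0$, every bounded $g$ admits $\mu_g\in\R^d$ with
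\[
\|\mu_g\|\le\|g\|_\infty,\qquad |Pg-\phi^\top\mu_g|\le\zeta\|g\|_\infty\ \text{ on }\Z .
\]
\end{assumption}

Nothing is assumed outside $\Z$. Let $u(x)$ be the probability that one of the $H$ state--action pairs of the test trajectory lies outside $\Z$. It is zero if $\Z=\mathcal X\times\mathcal A$. Write $\phi_i=\phi(x_i,a_i)$. The next assumption is needed for sharpness but not for validity.

\begin{assumption}\label{as:pe}
For each episode, the conditional expectation of $\frac1H\sum_{i\in\text{episode}}\phi_i\phi_i^\top$ given the earlier episodes is $\succeq I$.
\end{assumption}

The identity matrix is a normalization of the features, under which $L$ bounds the leverage. Taking traces gives $d\le L$. Here are three examples.
\begin{itemize}
\item \emph{Finite MDPs.} For any probability vector $\xi>0$ on $\Z$, take $\phi(x,a)=e_{(x,a)}/\sqrt{\xi(x,a)}$ and $\mu_g=\sqrt\xi\,Pg$. Assumption~\ref{as:lin} holds for every kernel, with $\zeta=0$ and $L=1/\min\xi$. Assumption~\ref{as:pe} asks that the expected visit frequencies be at least $\xi$.
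\item \emph{Linear MDPs.} If the joint law of the reward and the next state is linear in known bounded features, then $\zeta=0$. The normalization can be learned from $\datatr$, see Proposition~\ref{prop:iid}.
\item \emph{Smooth systems.} Let $\Z=[0,1]^q$, and suppose that the derivatives of order $\kappa$ of $Pg$ are bounded by a known multiple of $\|g\|_\infty$. Take the piecewise polynomials of degree below $\kappa$ on cubes of side $1/N$. Let $\phi$ be a basis of this space that is orthonormal for $\nu$ times Lebesgue measure, where $0<\nu\le1$, and let $\mu_g$ hold the coefficients of the projection of $Pg$. Then $L=O(N^q/\nu)$, and Taylor's formula gives $\zeta=O(N^{-\kappa})$. Assumption~\ref{as:pe} holds if the conditional mean occupancy of each episode has density at least $\nu$ on $\Z$. The target may be deterministic.
\end{itemize}

Fix $n\ge2$, $\alpha\in(0,1)$ and $0<\delta\le1/n$, and set
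\[
m=\lceil3\log_2(1/\delta)\rceil,\qquad \ell=\Big\lfloor\frac n{3mH}\Big\rfloor,\qquad \sigma=32\sqrt{L/\ell},
\]
with $\sigma=\infty$ if $\ell=0$. Our sample size condition is
\begin{equation}\label{eq:size}
21\sigma\le\min\{\alpha,\,1-\alpha,\,1/m\}.
\end{equation}
It holds when $n\ge c_0HLm\max\{m^2,\alpha^{-2},(1-\alpha)^{-2}\}$, for a universal constant $c_0$. Under \eqref{eq:size}, $\sigma$ is within universal factors of $\sqrt{HL\ln(1/\delta)/n}$, and
\begin{equation}\label{eq:facts}
m\ge3,\qquad \ell\ge34m^2L,\qquad n\ge10^6mHL,\qquad 2^{-m}\le\delta/n^2,\qquad \sigma\ge32/\sqrt n\ge32\delta .
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:lin} hold with $\zeta\le\delta/(1000H\sqrt L)$. Fix any state $x$, any score, and any grid with $K\le2^n$. Let $\hat C_n(x)$ be the output of Algorithm~\ref{alg}.
\begin{itemize}
\item[(a)] For every logging mechanism, $\PP[Y\in\hat C_n(x)]\ge1-\alpha$.
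\end{itemize}
If Assumption~\ref{as:pe} and \eqref{eq:size} also hold, then:
\begin{itemize}
\item[(b)] $\PP[Y\in\hat C_n(x)]\le1-\alpha+u(x)+\delta$.
\item[(c)] With probability at least $1-\delta$ over $\datacal$,
\[
-28\sigma\le\PP[Y\in\hat C_n(x)\mid\datacal]-(1-\alpha)\le28\sigma+u(x).
\]
On the same event, the coverage of every set that the algorithm can draw obeys these bounds with $28\sigma+\omega$ in place of $28\sigma$.
\end{itemize}
\end{theorem}

The proof is completed in Section~\ref{sec:alg}. Part (c) controls the size of the output. When $u(x)=0$, the output is a sublevel set of the score whose true coverage is within $28\sigma+\omega$ of $1-\alpha$. In particular, for a fine grid, (a) and (b) are not achieved by randomizing between $\emptyset$ and $\R$. For smooth systems with $\kappa>3q/2$, the conditions on $\zeta$ and $n$ hold for large $n$ if $\delta=1/n$ and $N$ is a large multiple of $n^{1/(\kappa-q/2)}$.

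\subsection{Calibration from signed estimates}\label{sec:rule}

Let $F$ be an unknown nondecreasing function on $\{0,\dots,K\}$ with $F(0)=0$ and $F(K)=1$. We are given estimates $\tilde F_1,\dots,\tilde F_{3m}$ of $F$, which need not be monotone or take values in $[0,1]$. We are also given a level $\tau$ with $\tau\pm20\sigma\in[0,1]$. Put $B=\lceil\log_2(K/\sigma)\rceil$. The rule has four steps.
\begin{enumerate}
\item \emph{Bracket.} Let $\bar F=\frac1m\sum_{j\le m}\tilde F_j$. For each of the two levels $\tau\pm20\sigma$, bisect $[0,K]$ as follows. Stop at a midpoint $\theta$ if $\bar F(\theta)$ is within $4\sigma$ of the level, or if $\theta$ is the $B$-th midpoint. Otherwise keep the right half if $\bar F(\theta)$ is below the level, and the left half if it is above. Call the results $\theta_\pm$.
\item \emph{Inverse slope.} Compute
\[
\hat\rho_j=1-\frac{\tilde F_j(\theta_+)-\tilde F_j(\theta_-)}{40\sigma},\qquad
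J=(m+1)\int_0^1\prod_{j=m+1}^{2m}(1-t+t\hat\rho_j)\,dt .
\]
\item \emph{Offset.} Compute $\hat D=\tau-\frac1{2m}\sum_{j=2m+1}^{3m}\big(\tilde F_j(\theta_+)+\tilde F_j(\theta_-)\big)$.
\item \emph{Draw.} Let $\hat p$ be the projection of $p=\frac12+J\hat D/(40\sigma)$ onto $[0,1]$. Return $\hat\theta=\theta_+$ with probability $\hat p$, and $\hat\theta=\theta_-$ otherwise.
\end{enumerate}
The coverage is a nonlinear function of the threshold, but an affine function of the mixing probability. This is what allows the noise to average out without any regularity of $F$.

\begin{proposition}\label{prop:cal}
Suppose that $(\tilde F_j)$ is adapted to a filtration $(\G_j)$, and that $E_j=\tilde F_j-F$ satisfies, for all $j$ and all $k\in\{0,\dots,K\}$,
\begin{equation}\label{eq:input}
\big|\E[E_j(k)\mid\G_{j-1}]\big|\le\beta,\qquad \E[\cosh(E_j(k)/\sigma)\mid\G_{j-1}]\le2 .
\end{equation}
Then $|\E F(\hat\theta)-\tau|\le5\beta+(2B+2)2^{-m}$. Moreover, with probability at least $1-2B5^{-m}$, both $F(\theta_-)$ and $F(\theta_+)$ are within $27\sigma$ of $\tau$.
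\end{proposition}

\begin{proof}
Since $\cosh$ is even and convex, \eqref{eq:input} extends to any $\eta_j=\sum_k\lambda_{j,k}E_j(k)$ with $\G_{j-1}$-measurable coefficients such that $\sum_k|\lambda_{j,k}|\le1$. Hence $\E[\eta_j^2|\G_{j-1}]\le2\sigma^2$ and $\E[e^{|\eta_j|/\sigma}|\G_{j-1}]\le4$. For any $m$ consecutive indices, conditionally on what precedes them, Markov's inequality gives
\begin{equation}\label{eq:avg}
\PP\Big[\frac1m\sum_j|\eta_j|>3\sigma\Big]\le(4e^{-3})^m\le5^{-m}.
\end{equation}

\noindent\underline{The bracket.} For each level, consider the deterministic bisection that runs for $B$ midpoints and keeps the right half exactly when $F$ is below the level at the midpoint. Each of its intervals contains a point where $F$ equals the level. As $F$ is $1$-Lipschitz, its value at the last midpoint is within $K2^{-B}\le\sigma$ of the level.

Let $\mathcal E\in\G_m$ be the event that $|\bar F-F|\le3\sigma$ at these $2B$ deterministic points. By \eqref{eq:avg}, $\PP[\mathcal E^c]\le2B5^{-m}$. On $\mathcal E$, Step 1 follows the deterministic bisection until it stops. Therefore $|F(\theta_\pm)-(\tau\pm20\sigma)|\le7\sigma$, which proves the second claim.

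\noindent\underline{The mean before projection.} Condition on $\G_m$ and assume $\mathcal E$. Write $F_\pm=F(\theta_\pm)$ and
\[
\rho=1-\frac{F_+-F_-}{40\sigma},\qquad D=\tau-\frac{F_++F_-}2 .
\]
Then $|\rho|\le0.35$ and $|D|\le7\sigma$. With $c(z)=(1-z)F_-+zF_+$, we have
\begin{equation}\label{eq:affine}
c(p)-\tau=(1-\rho)J\hat D-D .
\end{equation}
For $m<j\le2m$ we have $\hat\rho_j=\rho-\eta_j/(20\sigma)$, where $\eta_j=(E_j(\theta_+)-E_j(\theta_-))/2$. Given $\G_{j-1}$, the variable $\hat\rho_j$ thus has mean within $\beta/(20\sigma)$ of $\rho$, and $L^2$ norm at most $0.35+\sqrt2/20<\frac12$. By successive conditioning and Minkowski's inequality,
\[
(\E J^2)^{1/2}\le(m+1)\int_0^1(1-t/2)^m\,dt\le2 .
\]
Now replace $\hat\rho_j$ by $\rho$ in $J$, one factor at a time, starting from the last. Since $(m+1)\int_0^1(1-t+t\rho)^mdt=(1-\rho^{m+1})/(1-\rho)$, we get
\[
\Big|\E J-\frac{1-\rho^{m+1}}{1-\rho}\Big|\le\frac{\beta}{20\sigma}\,m(m+1)\int_0^1t(1-t/2)^{m-1}dt\le\frac\beta{5\sigma}.
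\]
Given $\G_{2m}$, the variable $\hat D$ has mean within $\beta$ of $D$ and $L^2$ norm at most $9\sigma$. So \eqref{eq:affine} yields
\[
|\E c(p)-\tau|\le|D||\rho|^{m+1}+1.35\Big(7\sigma\cdot\frac{\beta}{5\sigma}+2\beta\Big)\le2^{-m}+5\beta .
\]

\noindent\underline{The projection.} By \eqref{eq:avg}, outside an event of probability at most $2\cdot5^{-m}$, we have $\frac1m\sum_{m<j\le2m}|\hat\rho_j|\le\frac12$ and $|\hat D|\le10\sigma$. In that case the AM--GM inequality bounds the absolute value of the product in $J$ by $(1-t/2)^m$. Then $|J|\le2$, and so $\hat p=p$. In all cases $|c(\hat p)-c(p)|\le1.35|J\hat D|$. By Cauchy--Schwarz and $\sigma\le1/40$,
\[
\E|c(\hat p)-c(p)|\le1.35\cdot18\sigma\sqrt{2\cdot5^{-m}}\le2^{-m}.
\]
Finally remove the conditioning. We have $\E F(\hat\theta)=\E c(\hat p)$, and $|c(\hat p)-\tau|\le1$ on $\mathcal E^c$. The first claim follows.
\end{proof}

\subsection{Selecting the score function}

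Theorem~\ref{thm:main} allows any score. To let the interval move away from the returns of the behavior policy, \cite{foffano} calibrates separately the scores $q_{\rm lo}(x)-y$ and $y-q_{\rm hi}(x)$, where $q_{\rm lo},q_{\rm hi}$ are pre-trained quantiles. Their \emph{double-quantile} construction carries over.

\begin{proposition}
Run Algorithm~\ref{alg} on the same log for each of these two scores, with $\alpha/2$ in place of $\alpha$. Let $\hat C_n(x)$ be the intersection of the outputs. Under the hypotheses of Theorem~\ref{thm:main}(a), $\PP[Y\in\hat C_n(x)]\ge1-\alpha$. If both runs satisfy the hypotheses of (b) and $28\sigma+\omega<(1-\alpha)/2$, then
\[
\PP[Y\in\hat C_n(x)]\le1-\alpha+2u(x)+4\delta .
\]
\end{proposition}

\begin{proof}
Denote the outputs by $C$ and $C'$. Then
\[
\PP[Y\in C\cap C']=\PP[Y\in C]+\PP[Y\in C']-1+\PP[Y\notin C\cup C'],
\]
so the lower bound follows from (a). By (c), with probability at least $1-2\delta$ both drawn sets have coverage above $\frac12$. They then intersect. Being opposite half-lines or $\R$, they cover $\R$. So the last term is at most $2\delta$, and (b) gives the upper bound.
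\end{proof}

\section{Offline estimation of the coverage}\label{sec:est}

Throughout this section, the log has $n$ episodes and the parameters are those of Theorem~\ref{thm:main}. We estimate
\begin{equation}\label{eq:F}
F(k)=\PP[Y\in C_k\text{ and the test trajectory stays in }\Z]\quad(k<K),\qquad F(K)=1 .
\end{equation}
Note that $F(k)\le\PP[Y\in C_k]\le F(k)+u(x)$ for all $k$. We cut the first $3mH\ell$ episodes into $3m$ consecutive \emph{batches}, and each batch into $H$ consecutive \emph{segments} of $\ell$ episodes. A segment provides one Bellman step, and a batch provides one estimate of $F$.

\subsection{Predictable weights}

Index the transitions of a segment by $i=1,\dots,\ell H$. Let $R_0=I$ and $\gamma_0=128/(H\ell)$. During episode $e$ of the segment, set
\begin{equation}\label{eq:weights}
\gamma_e=\min\Big\{\frac1{mHL},\frac{\gamma_0}{\|R_{(e-1)H}\|}\Big\},\qquad W_i=\gamma_eR_{i-1}\phi_i,\qquad R_i=R_{i-1}-W_i\phi_i^\top .
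\end{equation}
Each $R_i=R_{i-1}(I-\gamma_e\phi_i\phi_i^\top)$ is invertible, and $\|R_i\|$ is nonincreasing. The vector $W_i$ is determined before $(r_i,x_i')$ is drawn, and $\sum_iW_i\phi_i^\top=I-R_{\ell H}$. We say that the segment \emph{passes} if $\|R_{\ell H}\|\le2^{-m}$. The learner can check this.

\begin{proposition}\label{prop:weights}
Assume \eqref{eq:size}. For every realization of the log and every $v$ with $\|v\|^2\le L$,
\begin{equation}\label{eq:energy}
\sum_i(v^\top W_i)^2\le\frac{\sigma^2}{4H},\qquad \sum_i|v^\top W_i|\le16\sqrt L .
\end{equation}
Under Assumption~\ref{as:pe}, the segment passes with probability at least $1-d\,4^{-m}$.
\end{proposition}

\begin{proof}
Let $v_i=R_i^\top v$ and $z_i=v_{i-1}^\top\phi_i$. Then $v^\top W_i=\gamma_ez_i$ and $v_i=v_{i-1}-\gamma_ez_i\phi_i$. Since $\gamma_eL\le1$,
\begin{equation}\label{eq:drop}
\gamma_ez_i^2\le\|v_{i-1}\|^2-\|v_i\|^2\le2\|v_{i-1}\|\big(\|v_{i-1}\|-\|v_i\|\big).
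\end{equation}
The choice of $\gamma_e$ ensures $\gamma_e\|v_{i-1}\|\le\gamma_0\|v\|$. Multiplying \eqref{eq:drop} by $\gamma_e$ and summing gives $\sum_i(v^\top W_i)^2\le2\gamma_0\|v\|^2\le\sigma^2/(4H)$. The second bound in \eqref{eq:energy} follows by Cauchy--Schwarz.

\noindent\underline{Contraction over one episode.} Fix an episode and reindex it by $i=1,\dots,H$. Let $\gamma$ be its step size, let $R$ and $R'$ be the matrices at its start and end, and let $G=\sum_i\phi_i\phi_i^\top$. For any $v$,
\[
v_0^\top\phi_i=z_i+\gamma\sum_{j<i}(\phi_j^\top\phi_i)z_j .
\]
The triangular matrix $(\gamma\phi_j^\top\phi_i)_{j<i}$ has Frobenius norm at most $\gamma HL\le1$, so $v_0^\top Gv_0\le4\sum_iz_i^2$. With \eqref{eq:drop}, this gives $R'R'^\top\preceq RAR^\top$, where $A=I-\gamma G/4$. The eigenvalues of $\gamma G/4$ lie in $[0,1/(4m)]$, so $A\succeq0$ and $A^m\preceq I-m\gamma G/8$.

The Lieb--Thirring inequality \cite{araki} states that $\tr[(A^{1/2}SA^{1/2})^m]\le\tr[A^mS^m]$ for $A,S\succeq0$. Taking $S=R^\top R$ and using the monotonicity of eigenvalues,
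\[
\tr[(R'R'^\top)^m]\le\tr[(RAR^\top)^m]\le\tr[(I-m\gamma G/8)S^m].
\]
By Assumption~\ref{as:pe}, the right side has conditional mean at most $(1-m\gamma H/8)\tr[(RR^\top)^m]$.

\noindent\underline{Contraction over the segment.} Let $T_e=\frac H{16}\sum_{e'=1}^{e}\gamma_{e'}$. We have shown that $\exp(2mT_e)\tr[(R_{eH}R_{eH}^\top)^m]$ is a nonnegative supermartingale started at $d$. By the maximal inequality, with probability at least $1-d4^{-m}$ it never exceeds $4^m$. On that event, $\|R_{eH}\|\le2\exp(-T_e)$ for all $e$. Consequently $T_{e-1}\ge j$ implies
\[
T_e-T_{e-1}\ge\min\{1/(16mL),\,4\exp(j)/\ell\}.
\]
So at most $1+16mL+\ell\exp(-j)/4$ episodes have $T_{e-1}\in[j,j+1)$. Summing over $j=0,\dots,m-1$ and using \eqref{eq:facts}, at most $17m^2L+0.4\ell<\ell$ episodes have $T_{e-1}<m$. Hence $T_\ell\ge m$, and $\|R_{\ell H}\|\le2\exp(-m)\le2^{-m}$.
\end{proof}

\subsection{Backward recursion}

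Fix a batch and $k<K$. Label the segments of the batch $\mathcal S_H,\dots,\mathcal S_1$ in chronological order, so that the earliest data serve the last step. Let $\bar\phi(x')=\int\phi(x',a)\pi(da|x')$, and let $\clip$ be the projection onto $[-2,2]$. For a state $x'$ and an accumulated reward $y$, define
\begin{equation}\label{eq:rec}
\hat V_{H+1}(x',y)=\mathbf 1_{\{y\in C_k\}},\qquad
\hat V_h(x',y)=\clip\Big(\sum_{i\in\mathcal S_h}\bar\phi(x')^\top W_i\;\hat V_{h+1}(x_i',y+r_i)\Big).
\end{equation}
The estimate from batch $j$ is $\hat F_j(k)=\hat V_1(x,0)$, with $\hat F_j(K)=1$. Clipping prevents the signed weights from compounding over the horizon. We clip well outside $[0,1]$ so that it almost never acts, and hence creates almost no bias.

\begin{proposition}\label{prop:batch}
Assume \eqref{eq:size} and the hypotheses of Theorem~\ref{thm:main}(a). Let $\G_j$ be generated by the first $j$ batches. There are adapted functions $\tilde F_j$ that satisfy \eqref{eq:input} with $\beta=\delta/25$ and $F$ as in \eqref{eq:F}, and such that $\tilde F_j=\hat F_j$ whenever all segments of batch $j$ pass.
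\end{proposition}

\begin{proof}
Set $\tilde F_j(K)=1$, fix $k<K$, and condition on $\G_{j-1}$ throughout. Define the deterministic sub-probability kernel
\[
\T f(x',y)=\iint\mathbf 1_{\Z}(x',a)\,f(x'',y+r)\,P(dr,dx''|x',a)\,\pi(da|x').
\]
With $V_{H+1}=\hat V_{H+1}$ and $V_h=\T V_{h+1}$, we have $0\le V_h\le1$ and $V_1(x,0)=F(k)$.

\noindent\underline{A fictitious recursion.} Start from $\tilde V_{H+1}=V_{H+1}$. Given $\tilde V_{h+1}$ and a point $(x',y)$, put $g(r,x'')=\tilde V_{h+1}(x'',y+r)$ and $c_i=\bar\phi(x')^\top W_i$. Define, at this point,
\begin{gather*}
N_h=\sum_{i\in\mathcal S_h}c_i\big(g(r_i,x_i')-Pg(x_i,a_i)\big),\\
b_h=\Big(\sum_{i\in\mathcal S_h}c_iPg(x_i,a_i)-\T\tilde V_{h+1}\Big)\mathbf 1_{\{\mathcal S_h\text{ passes}\}},\\
\tilde V_h=\clip(\T\tilde V_{h+1}+N_h+b_h).
\end{gather*}
Let $\tilde F_j(k)=\tilde V_1(x,0)$. If all segments pass, this recursion coincides with \eqref{eq:rec}.

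The function $g$ takes values in $[-2,2]$ and is determined before $\mathcal S_h$ begins. By Hoeffding's lemma, the product over $i$ of the factors $\exp\big(\lambda c_i(g(r_i,x_i')-Pg(x_i,a_i))-2\lambda^2c_i^2\big)$ is a supermartingale. Since \eqref{eq:energy} holds for every realization,
\begin{equation}\label{eq:noise}
\E[N_h\mid\text{data before }\mathcal S_h]=0,\qquad
\E[e^{\lambda N_h}\mid\text{data before }\mathcal S_h]\le e^{\lambda^2\sigma^2/(2H)}\quad(\lambda\in\R).
\end{equation}
To bound $b_h$, replace $Pg$ by $\phi^\top\mu_g$ in both of its terms. Pairs outside $\Z$ have $c_i=0$, so this costs at most $2\zeta(1+\sum_i|c_i|)\le34\sqrt L\zeta$. What remains is $-\bar\phi(x')^\top R_{\ell H}\mu_g$. Therefore
\[
|b_h|\le b:=2\sqrt L\,2^{-m}+34\sqrt L\,\zeta ,
\]
and $Hb\le0.035\,\delta$ by \eqref{eq:facts}.

\noindent\underline{Fluctuations.} Let $\varepsilon_h=\tilde V_h-V_h$, and let $\Delta_h=\T\varepsilon_{h+1}+N_h+b_h$ be the error before clipping. Then $|\varepsilon_h|\le|\Delta_h|$. Fix $\lambda>0$. Use in turn $\cosh(t+t')\le e^{|t'|}\cosh t$, the bound \eqref{eq:noise}, and Jensen's inequality for $\T$ with its missing mass placed at the value $0$. At every point,
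\[
\E\cosh(\lambda\Delta_h)\le e^{\lambda b+\lambda^2\sigma^2/(2H)}\,\E\cosh(\lambda\T\varepsilon_{h+1})
\le e^{\lambda b+\lambda^2\sigma^2/(2H)}\sup_{x',y}\E\cosh(\lambda\varepsilon_{h+1}(x',y)).
\]
The supremum is outside the expectation, so no union bound over states or features is needed. Since $\varepsilon_{H+1}=0$, induction gives, for all $h$ and at every point,
\begin{equation}\label{eq:cosh}
\E\cosh(\lambda\varepsilon_h)\le\E\cosh(\lambda\Delta_h)\le\exp(\lambda Hb+\lambda^2\sigma^2/2).
\end{equation}
For $\lambda=1/\sigma$, the right side is at most $\exp(1/32+1/2)<2$. This is the second part of \eqref{eq:input}.

\noindent\underline{Bias.} Clipping moves its argument by at most $(|\Delta_h|-1)_+$. For $\lambda\ge1$, this is at most $e^{-\lambda}\cosh(\lambda\Delta_h)$. Take $\lambda=1/(2\sigma^2)$ in \eqref{eq:cosh}. As $Hb\le\frac12$, and by \eqref{eq:size},
\[
\E(|\Delta_h|-1)_+\le\exp(-1/(8\sigma^2))\le2^{-m}.
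\]
Since $\E N_h=0$, we obtain $\sup|\E\varepsilon_h|\le\sup|\E\varepsilon_{h+1}|+b+2^{-m}$. Hence $|\E\varepsilon_1(x,0)|\le Hb+H2^{-m}\le\delta/25$.
\end{proof}

\subsection{Algorithm}\label{sec:alg}

Algorithm~\ref{alg} assembles the pieces. It evaluates each $\hat F_j$ at only $O(B)$ indices. If the rewards lie in a finite arithmetic progression, as in the inventory problem of \cite{foffano}, then \eqref{eq:rec} is a dynamic program of polynomial size. We make no computational claim for general rewards.

\begin{algorithm}[ht]
\caption{Conformal OPE from an arbitrary log}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Log $\datacal$; $\phi$ and $L$; target $\pi$; score and grid; $\alpha$ and $\delta$; state $x$.
\STATE If \eqref{eq:size} fails, return $\R$.
\STATE Compute the weights \eqref{eq:weights} in every segment. If some segment does not pass, return $\R$.
\STATE Apply the rule of Section~\ref{sec:rule} to $\hat F_1,\dots,\hat F_{3m}$ with $\tau=1-\alpha+\delta/2$, obtaining $\hat\theta$.
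\STATE Round $\hat\theta$ to $\hat k$ and return $\hat C_n(x)=C_{\hat k}$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If \eqref{eq:size} fails, only (a) is claimed, and it is trivial. So assume \eqref{eq:size}. Together with \eqref{eq:facts}, it gives $\tau\pm20\sigma\in[0,1]$, $B\le2n$ and $(2B+2)2^{-m}\le\delta/20$.

Run lines 3 and 4 on the functions $\tilde F_j$ of Proposition~\ref{prop:batch}, with the same auxiliary randomness, and call the results $\tilde\theta$ and $\tilde k$. Rounding preserves the mean of $F$. Proposition~\ref{prop:cal} therefore gives
\begin{equation}\label{eq:final}
1-\alpha+\delta/4\le\E F(\tilde k)\le1-\alpha+3\delta/4 .
\end{equation}
The algorithm returns $C_{\tilde k}$ if all segments pass, and $\R$ otherwise. So $\hat C_n(x)\supseteq C_{\tilde k}$ always, and (a) follows from $\PP[Y\in C_{\tilde k}]\ge\E F(\tilde k)$. This argument never conditions on passing, an event that may be correlated with the rewards.

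Under Assumption~\ref{as:pe}, Proposition~\ref{prop:weights} shows that some segment fails with probability at most $3mHL4^{-m}\le\delta/4$. Thus $\PP[Y\in\hat C_n(x)]\le\E F(\tilde k)+u(x)+\delta/4$, and \eqref{eq:final} gives (b).

With probability at least $1-\delta/4-2B5^{-m}\ge1-\delta$, all segments pass and $|F(\theta_\pm)-(1-\alpha)|\le27\sigma+\delta/2\le28\sigma$. Let $F^\circ$ interpolate $k\mapsto\PP[Y\in C_k]$, so that $F\le F^\circ\le F+u(x)$. On this event, the coverage given $\datacal$ is a convex combination of $F^\circ(\theta_-)$ and $F^\circ(\theta_+)$. Rounding changes $F^\circ$ by at most $\omega$. This proves (c).
\end{proof}

\subsection{Normalizing the features with the training data}

For i.i.d.\ episodes, nothing about the excitation needs to be known in advance. Suppose that every bounded $g$ satisfies $Pg=\psi^\top\vartheta_g$ for some $\vartheta_g$, where $\psi$ is a known bounded feature map. In a finite MDP, take indicator features. Let $\Sigma$ be the mean of $\frac1H\sum_i\psi_i\psi_i^\top$ over an episode, and set
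\[
\Z_b=\{\psi\in\operatorname{range}\Sigma\},\qquad L_b=\sup_{\Z_b}\psi^\top\Sigma^{-1}\psi ,
\]
where inverses are taken on the range. Let $u_b(x)$ be the probability that the test trajectory leaves $\Z_b$. Let $\hat\Sigma$ be the empirical version of $\Sigma$ on $n$ training episodes. Run Algorithm~\ref{alg} with $\Z=\{\psi\in\operatorname{range}\hat\Sigma\}$, with $\phi=\sqrt2\,\hat\Sigma^{-1/2}\psi$ on $\Z$, written in an orthonormal basis of that range, and with $L=\sup\|\phi\|^2$.

\begin{proposition}\label{prop:iid}
Let the $2n$ episodes of $\datatr$ and $\datacal$ be i.i.d. Then $\PP[Y\in\hat C_n(x)]\ge1-\alpha$ for every $x$. There is a universal constant $c_1$ such that, if $n\ge c_1HL_b\,m\max\{m^2,\alpha^{-2},(1-\alpha)^{-2}\}$, then
\[
\PP[Y\in\hat C_n(x)]\le1-\alpha+u_b(x)+2\delta .
\]
\end{proposition}

\begin{proof}
Take $\mu_g=\hat\Sigma^{1/2}\vartheta_g/\sqrt2$. Then $Pg=\phi^\top\mu_g$ on $\Z$, and $2\|\mu_g\|^2$ is the training average of $(Pg)^2$. So Assumption~\ref{as:lin} always holds with $\zeta=0$, and Theorem~\ref{thm:main}(a) applies given $\datatr$.

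We use the matrix Chernoff bound \cite{tropp}: the average of $n$ i.i.d.\ positive semidefinite $d'\times d'$ matrices with mean $I$ and norm at most $L_b$ has its spectrum in $[\frac12,2]$, except with probability at most $2d'e^{-n/(8L_b)}$. Apply it to the episode matrices whitened by $\Sigma$, with $d'=\operatorname{rank}\Sigma\le L_b\le1/\delta$. With probability at least $1-\delta$, we get $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$. Then $\Z=\Z_b$, $L\le4L_b$, and both Assumption~\ref{as:pe} and \eqref{eq:size} hold. Theorem~\ref{thm:main}(b) concludes.
\end{proof}

Behavior trajectories stay in $\Z_b$ almost surely. Under the absolute continuity assumption of \cite{foffano}, we thus have $u_b(x)=0$ at every initial state of positive probability. Choosing $\delta=\min\{1/n,\exp(-n^{1/4})\}$ gives \eqref{eq:new} for all large $n$.

\section{Lower bound}

We now show that the rate in Theorem~\ref{thm:main}(c) cannot be improved, even by procedures that output arbitrary Borel sets. Let $t^\star$ solve $\PP[|Y|\le t^\star]=1-\alpha+\epsilon$. Call a set \emph{$\epsilon$-accurate} if its coverage is at least $1-\alpha-\epsilon$ and its Lebesgue measure is at most $2t^\star$. With the score $|y|$ and $u(x)=0$, Theorem~\ref{thm:main}(c) yields such a set with probability at least $1-\delta$, for any $\epsilon\in(28\sigma+\omega,\alpha)$.

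\begin{proposition}\label{prop:lower}
Let $H\ge1$, $L\ge10$, $\alpha\le\frac12$, $0<\epsilon<\min\{\alpha,\frac1{16}\}$ and $\delta<\frac14$. There are two MDPs with the following properties. They share their features, their target policy and a known behavior policy that generates i.i.d.\ episodes. They satisfy Assumptions~\ref{as:lin} and~\ref{as:pe} with $d=2$ and $\zeta=u(x)=0$, and $Y$ has a density. Any procedure whose output is $\epsilon$-accurate with probability at least $1-\delta$ in both of them requires
\[
n\ge\frac{HL\ln(1/(4\delta))}{1707\,\epsilon^2}.
\]
\end{proposition}

\begin{proof}
There is one state, and the actions are $0,1,2$. Let $[-t_0,t_0]$ have standard normal probability $1-\alpha+\epsilon$, and let $M=2t_0/\epsilon$. Under action $a$, the reward is an outlier, uniform on $[0,M]$, with probability $o_a$. Otherwise it is $\mathcal N(0,1/H)$. We take
\[
o_0=\eta,\qquad o_1=\tfrac14+\tfrac\eta2,\qquad o_2=\tfrac12,
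\]
with $\eta=0$ in model $0$ and $\eta=16\epsilon/H$ in model $1$. In both models $P(\cdot|0)=2P(\cdot|1)-P(\cdot|2)$. The target always plays $0$. The behavior policy plays $1$ with probability $\xi=5/L$, and $2$ otherwise. Let
\[
\phi(1)=e_1/\sqrt\xi,\qquad\phi(2)=e_2/\sqrt{1-\xi},\qquad\phi(0)=2\phi(1)-\phi(2),
\]
and $\mu_g=(\sqrt\xi\,Pg(1),\sqrt{1-\xi}\,Pg(2))$. Then $\|\phi\|^2\le5/\xi=L$, and both assumptions hold.

Let $\mathcal B$ be the event that the output has Lebesgue measure at most $2t_0$. In model $0$, $Y$ is standard normal, so $\PP_0[\mathcal B^c]\le\delta$. In model $1$, $Y$ is standard normal if no outlier occurs, which has probability $(1-\eta)^H\le1-8\epsilon$. Given that an outlier occurs, its density is at most $1/M$. A set of measure at most $2t_0$ has standard normal probability at most $1-\alpha+\epsilon$. Its coverage in model $1$ is therefore at most
\[
(1-8\epsilon)(1-\alpha+\epsilon)+\epsilon\le1-\alpha-2\epsilon .
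\]
Hence $\PP_1[\mathcal B]\le\delta$.

The laws of the two logs differ only through action $1$. By the chain rule, data processing, and the bound $\mathrm{KL}\le\chi^2$ for Bernoulli laws,
\[
\mathrm{KL}(\PP_1\|\PP_0)\le nH\xi\,\frac{(\eta/2)^2}{3/16}\le\frac{1707\,n\epsilon^2}{HL}.
\]
The Bretagnolle--Huber inequality \cite[Theorem 14.2]{lattimore} states that $\PP_0[\mathcal B^c]+\PP_1[\mathcal B]\ge\frac12\exp(-\mathrm{KL}(\PP_1\|\PP_0))$. The claim follows.
\end{proof}

The example also illustrates the role of signed weights. With probability at least $1-n(3/4)^H$, every logged episode contains an outlier, whereas the target in model $0$ never produces one. A method that reweights logged returns needs exponentially many episodes to see a single outlier-free return.

\section{Conclusion}

We showed that conformal OPE in finite, linear and sufficiently smooth MDPs needs neither overlap, nor i.i.d.\ episodes, nor likelihood ratios. The sets are valid from every initial state and for every logging mechanism. Under persistent excitation, their excess coverage is at most $u(x)+\delta$, and their coverage given the data converges at the minimax rate in $n$, $H$, $L$ and $\delta$.

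The result has limits. Outside finite MDPs, validity rests on Assumption~\ref{as:lin}, which concerns the whole reward law and not only its mean. The algorithm is randomized, and it returns $\R$ when the log is too short or insufficiently exciting. Its constants are large, and we have not evaluated it numerically. Finally, optimality is proved for the worst-case rate in Theorem~\ref{thm:main}(c). We do not know whether the factor $\ln^3(1/\delta)$ in the sample size condition can be lowered to $\ln(1/\delta)$.

\end{document}
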